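# The limiting value of local and global search in long random chain-like influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauá and Cozman test local search for limited memory influence diagrams on random chains with $n$ decisions, $c$ states, $c$ actions, Dirichlet$(1/c)$ probabilities and uniform utilities. We ask how much utility these diagrams actually offer. As $c\to\infty$ and $n/c\to\infty$, we show that the maximum expected utility converges in probability to $9/10$. In the same regime, when $k/c$ converges, we find the limiting value of the best $k$-neighbor of any initial strategy chosen independently of the parameters. From such a start, a bounded number of exact searches over uniformly sampled sets of 99% of the decisions stays at $1/2+o(1)$. By contrast, a lookahead method comes within any fixed $\varepsilon$ of the optimum with high probability, using $O(c^3)$ arithmetic operations regardless of $n$. The benchmark is critical: with Dirichlet parameter $\theta/c$, the limiting optimum is $1$ for fixed $\theta<1$ and $1/2$ for fixed $\theta>1$.

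*Keywords:* Influence diagrams; Local search; Average-case analysis; Dirichlet distribution; Branching random walk

## 1. Introduction

Limited memory influence diagrams (LIMIDs) describe decision problems in which an agent need not remember what it has seen or done [10]. They are NP-hard to solve even at bounded treewidth. At bounded treewidth they admit an approximation scheme if cardinalities are also bounded, and are hard to approximate if they are not [12]. Diagrams with large cardinalities are therefore often handled by local search.

Mauá and Cozman [13] proved that searching the $k$-neighborhood of a strategy is W[1]-hard. They proposed the methods D$k$PU and A$k$PU, which repeatedly optimize a randomly sampled set of $k$ decisions. On random chains of increasing cardinality, they observed gains of up to 10% over Single Policy Updating (SPU). Such comparisons between heuristics leave two questions open. What is the optimum of these diagrams, and how much of it lies in a $k$-neighborhood?

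We answer both for long chains of large cardinality. A good strategy collects probability on one moving state. At each stage that state loses mass of order $1/c$ and receives mass of the same order from the others. In the benchmark, the best possible balance holds $4/5$ of the mass. The last action sends this mass to a state of utility nearly $1$, while the rest earns $1/2$, for a total of $9/10$.

We know of no earlier determination of this optimum, even asymptotically. The closest results concern optimal *paths* in random complete graphs. They include minimum mean-weight paths and cycles [1,11] and the last-passage model of Brunet and Derrida [3,6]. From that literature we borrow the comparison with a branching random walk. A strategy, however, moves a whole distribution, whose mass can split and recombine, so counting paths does not bound its value. Products of Dirichlet matrices without control were studied by Chamayou and Letac [4]. Concentrating a distribution by blind control is known as synchronization, and has been studied as a decision problem [7].

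After stating the model and the limit (Section 2), we bound all strategies at once, using an exact martingale of variable elimination (Section 3). We then give an algorithm that matches the bound (Section 4) and draw consequences for the benchmark and for sampled neighborhoods (Section 5).

## 2. Random chain-like influence diagrams

A chain-like LIMID has state variables $S_0,\dots,S_n$ with $c$ values, parentless action variables $D_1,\dots,D_n$ with $a$ values, arcs $S_{t-1}\to S_t\leftarrow D_t$, and a utility $U(S_n)$. Let $M_t^d$ be the matrix of $P(S_t\mid S_{t-1},D_t=d)$, and let $\pi$ be the distribution of $S_0$. Distributions are rows and $U$ is a column, so
$$E(U|\delta)=\pi M_1^{\delta_1}\cdots M_n^{\delta_n}U .$$
For a randomized policy $\delta_t$, the matrix $M_t^{\delta_t}$ is the corresponding mixture.

Fix $\theta,\alpha>0$. The distribution $\pi$ and all rows of all $M_t^d$ are Dirichlet$(\theta/c,\dots,\theta/c)$, the entries of $U$ are uniform on $[0,1]$, and all these are independent. Unless stated otherwise,
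$$c\to\infty,\qquad n/c\to\infty,\qquad a/c^\theta\to\alpha .$$
The benchmark of [13, Section 6.1] has $\theta=1$ and $a=c$. We write $\mathbb E$ for expectation over the diagram, and "w.h.p." for "with probability tending to one".

Fix an initial strategy $\delta^0$ that does not depend on the random parameters. It may be randomized, like the uniform strategy. At each stage, a strategy either *keeps* $\delta^0_t$ or *resets* it to a pure action. A *$k$-neighbor* resets at most $k$ stages. Let $V_k$ be the largest expected utility of a $k$-neighbor, so that $V_n$ is the maximum expected utility.

### 2.1. The value of a neighborhood

Put
$$\rho=\frac{(\alpha\,\Gamma(\theta+1))^{1/\theta}}{\theta},\qquad m^*=\frac{4\rho}{1+4\rho},$$
and, for $0<m<m^*$,
$$v(m)=\min_{0<u<1}\ \frac{1-m}{u}\,\ln\frac{\rho(1-m)}{m\,u(1-u)},\qquad \Lambda(m)=\int_0^m\frac{dx}{v(x)}. \tag{1}$$
The minimized expression diverges as $u\to0$ or $u\to1$, locally uniformly in $m$. Hence $v$ is continuous, and minimizers stay in a compact subset of $(0,1)$ when $m$ ranges over a compact set.

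Moreover, $v(m)$ lies between $(1-m)\ln(4\rho(1-m)/m)$ and twice that number. So $\Lambda$ is an increasing bijection from $[0,m^*)$ onto $[0,\infty)$. Let $\mu$ be its inverse, and set $\mu(\infty)=m^*$.

**Theorem 1.** *If $k/c\to\kappa\in[0,\infty]$, then $V_k\to(1+\mu(\kappa))/2$ in probability. In particular,*
$$V_n\to\frac{1+8\rho}{2+8\rho},$$
*which equals $9/10$ when $\theta=1$ and $a=c$.*

The two bounds are Theorems 2 and 4 below.

### 2.2. Dirichlet identities

For a column $h$, let $b(h)$, $\sigma^2(h)$ and $H(h)$ be the mean, variance and maximum of its entries. We call $b(h)$ the *level* of $h$. Let $Y$ be a gamma variable with shape $\theta$ and mean one.

The following facts are classical. Part (ii) underlies [4]. Part (iii) expresses the quasi-invariance of the gamma process [14], and for $\varphi=1$ it is the Cifarelli–Regazzini identity [5].

**Lemma 1.** *Let $\ell$ be a Dirichlet$(\theta/c,\dots,\theta/c)$ row, and let $M$ consist of $c$ independent such rows.*

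(i) *For a column $h$, the number $\ell h$ has mean $b(h)$ and variance $\sigma^2(h)/(1+\theta)$. For a row $f$, we have $\mathbb E\|fM-\mathbb EfM\|_2^2\le\|f\|_2^2/(1+\theta)$.*

(ii) *If the entries of $g$ are independent copies of $Y$, independent of $M$, then the entries of $gM$ are independent copies of $Y$.*

(iii) *For a positive column $r$, put $\tilde\ell_s=\ell_sr_s/(\ell r)$. For every measurable $\varphi\ge0$,*
$$\mathbb E\big[(\ell r)^{-\theta}\varphi(\tilde\ell)\big]=\prod_s r_s^{-\theta/c}\ \mathbb E\varphi(\ell).$$

**Proof.** Part (i) follows from $\mathrm{Cov}(\ell_r,\ell_s)=(\mathbf 1_{r=s}/c-1/c^2)/(1+\theta)$.

A row of independent Gamma$(\theta/c)$ variables has the form $S\ell$, with $S\sim$ Gamma$(\theta)$ independent of $\ell$. Thus the numbers $\theta g_sM(s,r)$ are independent Gamma$(\theta/c)$ variables, and summing columns gives (ii). Scaling coordinate $s$ by $r_s$ in the gamma density gives
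$$\mathbb E\varphi(\ell)=\prod_s r_s^{\theta/c}\ \mathbb E\big[\varphi(\tilde\ell)e^{-S(\ell r-1)}\big].$$
Integrating out $S$ gives (iii). □

By convexity, the inequality in (i) also holds for mixtures. The state distributions under $\delta^0$ therefore satisfy $\mathbb E\|p_t\|_2^2\le 1/c+\mathbb E\|p_{t-1}\|_2^2/(1+\theta)$, so $\mathbb E\|p_n\|_2^2\to0$. Since $p_n$ is independent of $U$, for any number of actions we have
$$E(U|\delta^0)\to1/2\quad\text{in probability}. \tag{2}$$

## 3. The limits of $k$-neighborhood search

Eliminating variables from the end of the chain produces the potentials
$$h_0=U,\qquad h_{t+1}=M_{n-t}^{\delta_{n-t}}h_t .$$
Write $b_t=b(h_t)$ and $H_t=H(h_t)$. The sequence $H_t$ is nonincreasing, and $E(U|\delta)\le H_t$ for every $t$. We show that a good strategy must raise the level, and that raising the level lowers the maximum.

Fix $\tau\ge1$ and put
$$T=\lceil\tau c\rceil,\qquad L=\lceil c^{2/5}\rceil,\qquad \omega=c^{-1/40}.$$
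Only the last $T$ stages are used in this section.

### 3.1. Flat potentials

A potential $h\in[0,1]^c$ is *flat* if at most $\omega c$ of its entries differ from $b(h)$ by more than $\omega$.

**Lemma 2.** *W.h.p., uniformly over all strategies:*

(a) *$h_t$ is flat for $L\le t\le T$;*

(b) *$|b_{t+1}-b_t|=o(1)$ for $L\le t<T$;*

(c) *$b_L=1/2+o(1)$.*

**Proof.** Consider products $P$ of the matrices of at most $L$ consecutive stages. There are $e^{O(L\ln c)}$ products with pure actions, and all others are convex combinations of these.

Lemma 1(iii) shows that $\prod_s(1-h(s)/2)^{-\theta}$ is a martingale under multiplication of $h$ by independent Dirichlet matrices. For a set $A$ of states and a pure product $P$, it follows that
$$\mathbb E\exp\big(\theta c\,b(P\mathbf 1_A)/2\big)\le2^{\theta|A|}.$$
There are at most $c^i$ sets of size $i$. By Markov's inequality and a union bound, w.h.p.
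$$c\,b(P\mathbf 1_A)\le(|A|+L)\ln^2c\qquad\text{for all }A\text{ and }P. \tag{3}$$

Now fix a pure product of length $L$ and $f_0\in\{0,1\}^c$. Let $f_1,\dots,f_L$ result from applying the factors in turn. Given $f_i$, the $c$ numbers $(f_{i+1}(s)-b(f_i))^2$ are independent, lie in $[0,1]$ and have mean $\sigma^2(f_i)/(1+\theta)$. Their average is at least $\sigma^2(f_{i+1})$. After subtracting conditional means, the sum of all $cL$ numbers is therefore at least
$$c\Big(\frac{\theta}{1+\theta}\sum_{i<L}\sigma^2(f_i)-1\Big).$$
By the Azuma–Hoeffding inequality, the probability that $\sigma^2(f_i)>c^{-1/6}$ for all $i<L$ is $\exp(-\Omega(c^{16/15}))$. So w.h.p., for every pure product and all $2^c$ choices of $f_0$, some $f_i$ has variance at most $c^{-1/6}$.

For this $i$ and $\gamma=c^{-1/18}$, Chebyshev's inequality gives $|f_i-b(f_i)|\le\gamma+\mathbf 1_A$ with $|A|\le\gamma c$. Applying the remaining factors and (3), we get
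$$b\big(|f_L-b(f_L)|\big)\le2\gamma+2(\gamma+L/c)\ln^2c\le\omega^2$$
for large $c$. The left side is convex in $f_L$, so the bound extends to all $f_0\in[0,1]^c$ and all products of length $L$. Markov's inequality gives (a).

For (b), write $|h_t-b_t|\le\omega+\mathbf 1_A$ with $|A|\le\omega c$, apply the next matrix, and use (3).

For (c), fix pure actions. Then $c(b_L-b_0)$ is a sum of $cL$ martingale differences bounded by one. Hence $|b_L-b_0|>c^{-1/20}$ with probability $\exp(-\Omega(\sqrt c))$. Take a union bound, extend to mixtures by linearity, and note that $b_0\to1/2$. □

### 3.2. An inequality for all strategies

Given $\beta<\zeta$ and $\nu>0$, put $N=\nu\theta c$. For $H(h)<\zeta$, define
$$\Phi(h)=\prod_s(\zeta-h(s))^{-\theta}\ \sum_s\left(\frac{(h(s)-\beta)_+}{\zeta-h(s)}\right)^{N}.$$
For a flat potential, the product measures the level and the sum measures the maximum.

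**Lemma 3.** *Suppose that $H(h)<\zeta$ and that at most $\omega c$ entries of $h$ exceed $\beta$. Let $M$ be a Dirichlet matrix as in Lemma 1, or a fixed mixture of independent such matrices. Then*
$$\mathbb E\Phi(Mh)\le(1+o(1))\,\Gamma(\theta+1)N^{-\theta}\,\Phi(h),$$
*uniformly in $h,\beta,\zeta$ and in $\nu$ from a compact subset of $(0,\infty)$.*

**Proof.** The entries of $Mh$ are independent copies of a variable $X$, so
$$\mathbb E\Phi(Mh)=c\,\big(\mathbb E(\zeta-X)^{-\theta}\big)^{c-1}\ \mathbb E\big[(X-\beta)_+^N(\zeta-X)^{-N-\theta}\big].$$
Both functions of $X$ are convex. By Jensen's inequality it suffices to treat a single Dirichlet matrix, where $X=\ell h$.

Put $w_s=(h(s)-\beta)/(\zeta-h(s))$ and $r=\zeta-h$. Then $(X-\beta)/(\zeta-X)=\tilde\ell w$, and Lemma 1(iii) gives
$$\mathbb E\Phi(Mh)=c\prod_s(\zeta-h(s))^{-\theta}\ \mathbb E(\ell w)_+^N .$$
Let $A=\{s:w_s>0\}$. If $A$ is empty, both sides of the claim vanish. Otherwise put $W=\sum_{s\in A}\ell_s$. Convexity gives $(\ell w)_+^N\le W^{N-1}\sum_{s\in A}\ell_sw_s^N$. By symmetry,
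$$\mathbb E(\ell w)_+^N\le\frac{\mathbb EW^N}{|A|}\sum_{s\in A}w_s^N .$$
The variable $W$ is Beta$(\lambda,\theta-\lambda)$ with $\lambda=\theta|A|/c\le\theta\omega$. Since $\lambda\ln N\to0$,
$$\mathbb EW^N=\frac{\Gamma(\theta)\Gamma(N+\lambda)}{\Gamma(\lambda)\Gamma(N+\theta)}=(1+o(1))\frac{|A|}{c}\,\Gamma(\theta+1)N^{-\theta}.\qquad\square$$

Define
$$F(b,H)=-\ln(\zeta-b)+\nu\ln\frac{H-\beta}{\zeta-H}.$$

**Lemma 4.** *Fix $\xi>0$. W.h.p., the following holds uniformly over all strategies, all $L\le t<t'\le T$ and all $\beta,\zeta,\nu\in[\xi,1/\xi]$. Suppose that*
$$b_i\le\beta-\xi\quad\text{and}\quad\beta+\xi\le H_i\le\zeta-\xi\qquad(t\le i\le t').$$
*If $j$ of the stages between $h_t$ and $h_{t'}$ are reset and $j'$ are kept, then*
$$F(b_{t'},H_{t'})-F(b_t,H_t)\le\frac jc\ln\frac\rho\nu-\frac{j'\ln c}{2c}+o(1). \tag{4}$$

**Proof.** Given a flat potential, replace its nonexceptional entries by its level, and round all entries down to multiples of $\omega$. This yields a deterministic set of $e^{o(c)}$ *reference potentials*. Every flat potential is within $2\omega$ of one of them in the maximum norm.

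Fix $t,\beta,\zeta,\nu$ and a reference potential $\hat h_t$ with $H(\hat h_t)<\zeta$. At each stage we may keep the policy or choose one of $a$ actions. A sequence of such choices produces $\hat h_{t+1},\dots,\hat h_{t'}$. Call the sequence *low* if each of $\hat h_t,\dots,\hat h_{t'-1}$ has at most $\omega c$ entries above $\beta$. Consider
$$\sum_{\text{low sequences}}(\nu/\rho)^{\theta j}\,c^{\theta j'/2}\,\Phi(\hat h_{t'}).$$
By Lemma 3, increasing $t'$ by one multiplies the expectation of this sum by at most
$$(1+o(1))\,\Gamma(\theta+1)(\nu\theta c)^{-\theta}\big(a(\nu/\rho)^\theta+c^{\theta/2}\big)=1+o(1).$$
As $T=O(c)$, the expectation is at most $e^{o(c)}\Phi(\hat h_t)$.

Apply Markov's inequality, with a union bound over $t$, $t'$, the reference potentials, and the triples $(\beta,\zeta,\nu)$ on a grid of mesh $1/c$. W.h.p., every low sequence satisfies
$$(\nu/\rho)^{\theta j}\,c^{\theta j'/2}\,\Phi(\hat h_{t'})\le e^{o(c)}\,\Phi(\hat h_t). \tag{5}$$

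Now take a strategy as in the statement. Round the triple to the grid and $h_t$ to a reference potential. Stochastic matrices do not increase the maximum norm, so $\|\hat h_i-h_i\|_\infty\le2\omega$ throughout. The sequence is then low, by Lemma 2(a) and $b_i\le\beta-\xi$.

The sum in $\Phi$ is within a factor $c$ of its largest term. Together with flatness and the margins $\xi$, this gives
$$\frac{\ln\Phi(\hat h_i)}{\theta c}=F(b_i,H_i)+o(1).$$
Taking logarithms in (5) proves (4). □

### 3.3. The cost of raising the level

**Lemma 5.** *Let $0<\eta<1/4$ and $\tau=1+\ln2+e\rho\ln(2/\eta)$. Let $0<2z-1<m^*$ and $\kappa'<\Lambda(2z-1)$. W.h.p., every strategy with $E(U|\delta)\ge z+2\eta$ has an index $t^*\in[L,T]$ such that, between $h_L$ and $h_{t^*}$, at least $\kappa'c$ stages are reset and at most $2\tau c/\ln c$ are kept.*

**Proof.** Such a strategy has $H_t\ge z+2\eta$ for all $t$.

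*The level reaches $z$.* Take $\beta=z+\eta$, $\zeta=2$ and $\nu=e\rho$. Then $F(b_t,H_t)\in[1-\tau,0]$. If $b_t<z$ throughout $[L,T]$, then (4) gives $1-\tau\le-\tau+o(1)$, a contradiction. Let $t^*$ be the first $t\ge L$ with $b_t\ge z$. Lemma 2(b) gives $b_{t^*}=z+o(1)$. Applying (4) on $[L,t^*]$ gives $j'\ln c/(2c)\le\tau$, as required.

*Subdividing the rise.* Take a large integer $I$, and put $\varepsilon=(z-1/2)/I$ and $z_i=1/2+i\varepsilon$. Let $t_0=L$. For $1\le i\le I$, let $t_i$ be the first $t\ge L$ with $b_t\ge z_i$. Then $t_I=t^*$, and $b_{t_i}=z_i+o(1)$ by Lemma 2. Define
$$\Delta_i=H_{t_i}-z_i\ge2\eta,\qquad d_i=H_{t_i}-H_{t_{i+1}}\ge0,\qquad m_i=\frac{z-z_i}{\Delta_i}.$$
Thus $m_i$ is the mass that must sit at the maximum to earn $z$, if the remaining mass earns $z_i$. We have $m_0\ge2z-1$, $m_I=0$ and
$$(m_i-m_{i+1})\Delta_{i+1}=(1-m_i)\varepsilon-m_id_i . \tag{6}$$

Fix $\chi\in(0,2z-1)$. Call $i$ *relevant* if $m_{i+1}<m_i$ and $[m_{i+1},m_i]$ meets $[\chi,2z-1]$. The relevant intervals cover $[\chi,2z-1]$. For relevant $i$, equation (6) gives
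$$m_i-m_{i+1}\le\varepsilon/(2\eta),\qquad d_i\le\varepsilon/\chi .$$
For small $\varepsilon$, all relevant intervals therefore lie in a fixed compact subset of $(0,m^*)$.

*The cost of one step.* For relevant $i$, put $m=m_i$, let $u$ attain the minimum in (1), and take
$$\beta=z_i+2\varepsilon,\qquad\zeta=z_i+\Delta_i/u,\qquad\nu=\frac{m\,u(1-u)}{1-m}.$$
Lemma 4 applies on $[t_i,t_{i+1}]$ with a margin $\xi$ that does not depend on the strategy or on $c$. By Taylor expansion and (6), the left side of (4) equals
$$\frac1{\Delta_i}\Big(u\varepsilon-\frac{\nu d_i}{1-u}\Big)+O(\varepsilon^2)+o(1)=\frac{u}{1-m}(m_i-m_{i+1})+O(\varepsilon^2)+o(1).$$
The constants in $O(\varepsilon^2)$ depend only on $\rho,z,\eta,\chi$. If $j_i$ stages are reset in this step, we obtain
$$\frac{m_i-m_{i+1}}{v(m_i)}\le\frac{j_i}{c}+O(\varepsilon^2)+o(1).$$

Sum over the at most $1/\varepsilon$ relevant indices. By uniform continuity of $1/v$, the left sides add up to at least $\int_\chi^{2z-1}dx/v(x)$, less an error that vanishes with $\varepsilon$. Taking $\chi$ and then $\varepsilon$ small gives $\sum_ij_i\ge\kappa'c$. □

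**Theorem 2.** *If $k/c\to\kappa\in[0,\infty]$ and $\varepsilon>0$, then w.h.p. $V_k\le(1+\mu(\kappa))/2+\varepsilon$.*

**Proof.** Let $\eta$ be small. If $\kappa<\infty$, take $2z-1$ slightly above $\mu(\kappa)$, and take $\kappa<\kappa'<\Lambda(2z-1)$. By Lemma 5, no $k$-neighbor reaches $z+2\eta$.

If $\kappa=\infty$, note that $\tau$ in Lemma 5 does not depend on $z$. Take $2z-1<m^*$ and $\kappa'$ with $\tau<\kappa'<\Lambda(2z-1)$. No strategy can reset $\kappa'c$ out of $T$ stages. Hence $V_n<z+2\eta<(1+m^*)/2+2\eta$. □

The same lemma shows where the changes have to be made.

**Theorem 3.** *For every $\varepsilon>0$ there are $\kappa_0,C>0$ such that, w.h.p., every strategy with expected utility at least $1/2+\varepsilon$ resets all but at most $Cc/\ln c$ of the last $\lfloor\kappa_0c\rfloor$ stages.*

**Proof.** Apply Lemma 5 with $z+2\eta\le1/2+\varepsilon$ and $\kappa'=\kappa_0=\Lambda(2z-1)/2$. Then $t^*\ge\kappa_0c$, and at most $L+2\tau c/\ln c$ of the last $t^*$ stages are kept. □

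## 4. Attaining the limit: lookahead policy updating

We now work forward in time. A *marked distribution* is a distribution $p$ together with a state $s$. Its *marked mass* is $m=p(s)$. Its *background* $q$ is $p$ with entry $s$ set to zero.

At stage $t$, the *target* $r$ of action $d$ is the position of the largest entry in row $s$ of $M=M_t^d$. Its *loss* and *inflow* are
$$x=c\,(1-M(s,r)),\qquad y=c\,(qM)(r).$$
A *move of rank $i$* applies the action with the $i$th smallest loss and marks its target. The new marked mass and background satisfy
$$m'=m+\frac{y-mx}{c},\qquad\|q'-qM\|_1\le\frac{x+y}{c}. \tag{7}$$
Ranks and targets depend only on row $s$ of each matrix. The other rows of the selected matrix therefore remain independent Dirichlet rows. In particular, $\mathbb Ey\le1$.

A *block* tries all sequences of $Q$ moves of rank at most $B$, and adopts the one with the largest final marked mass. Its *gain* is $c$ times the change in marked mass. An *epoch* consists of $G=\lceil2\ln c/\ln(1+\theta)\rceil$ moves of rank one, followed by $\lceil\ln^2c\rceil$ blocks. We write its length as $\gamma c$, so $\gamma=\Theta(\ln^2c/c)$.

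**Algorithm 1** Lookahead Policy Updating (LPU).

**Require:** A chain-like LIMID, a strategy $\delta^0$, integers $B,Q$ and a number $\kappa_1>0$.

1. Reserve enough stages at the end of the chain for $\lfloor\kappa_1/\gamma\rfloor$ epochs and one further stage.
2. Keep $\delta^0$ on all earlier stages, compute the resulting distribution, and mark state 1.
3. Run the epochs.
4. At stage $n$, choose $d$ to maximize $(M_n^dU)(s)$, where $s$ is the marked state.

### 4.1. Single moves

Let $W_1$ be the Wasserstein distance on the line. For a nonnegative row $q$ of total mass $|q|\le1$, let $R(q)$ be the $W_1$ distance between the empirical law of the entries of $cq$ and the law of $|q|Y$. The triangle inequality and the monotone coupling give
$$|R(q)-R(q')|\le2\|q-q'\|_1,\qquad\max_sq(s)\le R(q)+o(1). \tag{8}$$
The empirical law of $c$ independent copies of $Y$ is at expected distance $O(c^{-1/2})$ from the law of $Y$. This follows by integrating the standard deviation of the empirical distribution function.

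Let $X_1<X_2<\cdots$ be a Poisson process on $(0,\infty)$ with $\alpha x^\theta$ expected points in $(0,x]$.

**Lemma 6.** *Fix $B$. The following hold uniformly over marked distributions that are independent of the stages to come.*

(a) *The $B$ smallest losses converge in law to $(X_1,\dots,X_B)$ and have bounded second moments.*

(b) *For a move of rank at most $B$, the law of $y$ is within $R(q)+O(c^{-1/2})$ of the law of $(1-m)Y$ in $W_1$. Also, $\mathbb E(R(q')-R(q))_+=O(c^{-1/2})$.*

(c) *After $G$ moves of rank one, the background has $\mathbb ER=O(c^{-1/2})$.*

**Proof.** (a) For $x<c/2$, a given action has loss at most $x$ with probability
$$\frac{c\,\Gamma(\theta)}{\Gamma(\theta/c)\Gamma(\theta-\theta/c)}\int_0^{x/c}w^{\theta-\theta/c-1}(1-w)^{\theta/c-1}\,dw. \tag{9}$$
For fixed $x$ this is $(1+o(1))(x/c)^\theta$. Actions are independent, so the Poisson limit follows. For large $c$, expression (9) is at least $\frac12(x/c)^\theta$ for all $x<c/2$. The $B$th smallest loss thus exceeds such an $x$ with probability at most $2^Be^{-\alpha x^\theta/5}$. Losses never exceed $c$, so the moments are bounded.

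(b) Replace row $s$ of the selected matrix by a fresh row. This leaves $qM$ unchanged and makes $M$ a Dirichlet matrix independent of the target. Draw $c$ independent copies of $Y$, and arrange them in a row $g$ ordered like $q$. Then
$$\big\|qM-|q|gM/c\big\|_1\le\big\|q-|q|g/c\big\|_1\le R(q)+\Xi,$$
where $\Xi\ge0$ and $\mathbb E\Xi=O(c^{-1/2})$. The rows of $M$ are exchangeable, so by Lemma 1(ii) the entries of $gM$ are independent copies of $Y$. Comparing empirical laws and using (7) and (8) gives the second claim. For the first, symmetry of the columns gives
$$\mathbb E\big|y-|q|(gM)(r)\big|=\mathbb E\big\|qM-|q|gM/c\big\|_1 .$$

(c) Replace the marked row of each selected matrix by a fresh row. Let $P$ be the product of the resulting independent Dirichlet matrices. By (7), the final background is at expected $\ell_1$ distance $O(G/c)$ from $qP$.

Let $g$ be a fresh row of independent copies of $Y$. The row $f=q-|q|g/|g|$ sums to zero, so Lemma 1(i) gives
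$$\mathbb E\|fP\|_1\le2\sqrt c\,(1+\theta)^{-G/2}\le2c^{-1/2}. \tag{10}$$
Finally, $gP$ consists of independent copies of $Y$, and $\mathbb E\big|1-|g|/c\big|=O(c^{-1/2})$. □

### 4.2. Blocks

Consider a $B$-ary tree. Independently at each node, draw $(X_1,\dots,X_B)$ and independent copies $Y_1,\dots,Y_B$ of $Y$. Give the $i$th outgoing edge the weight $(1-m)Y_i-mX_i$. Let $Z_{B,Q}(m)$ be the largest weight of a path from the root to depth $Q$, and put
$$\psi_B(\lambda)=\mathbb E\sum_{i\le B}e^{\lambda((1-m)Y_i-mX_i)} .$$
We use the Hammersley–Kingman–Biggins theorem [8,9,2]. It states that if $B\ge2$ and $\psi_B(\lambda)<\infty$ for some $\lambda>0$, then almost surely
$$\lim_{Q\to\infty}\frac{Z_{B,Q}(m)}{Q}=v_B(m):=\inf_{\lambda>0}\frac{\ln\psi_B(\lambda)}{\lambda}.$$

**Lemma 7.** *Let $0<\bar m<m^*$ and $\Lambda(\bar m)<\kappa\le\infty$. There are constants $B,Q,A$ such that*
$$w(m)=\frac1Q\,\mathbb E\min\{Z_{B,Q}(m),A\}$$
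*is continuous and nonincreasing on $[0,1]$, is positive on $[0,\bar m]$, and satisfies $\int_0^{\bar m}dm/w(m)<\kappa$.*

**Proof.** Continuity and monotonicity follow from the form of the weights. Fix $m\in(0,\bar m]$. For $0<\lambda<\theta/(1-m)$, the values $\psi_B(\lambda)$ increase with $B$ to
$$\psi(\lambda)=\alpha\,\Gamma(\theta+1)\,(\lambda m)^{-\theta}\big(1-\lambda(1-m)/\theta\big)^{-\theta}.$$
For all other positive $\lambda$ they are infinite. Substituting $\lambda=\theta u/(1-m)$ turns $\lambda^{-1}\ln\psi(\lambda)$ into the expression minimized in (1). Since $\lambda^{-1}\ln\psi_2(\lambda)$ diverges at both ends of the interval, Dini's theorem gives $v_B(m)\uparrow v(m)$.

The weight $Z_{B,Q}$ is at least minus the sum of the $X_1$'s along the first branch. Fatou's lemma and the law of large numbers therefore give $\liminf_Q\mathbb EZ_{B,Q}(m)/Q\ge v_B(m)$.

Now $\mathbb EZ_{B,Q}(m)$ is continuous in $m$, nondecreasing in $B$ and superadditive in $Q$. Given small $\chi,\varepsilon>0$, compactness yields one pair $(B,Q)$ with $\mathbb EZ_{B,Q}/Q>(1-\varepsilon)v$ on $[\chi,\bar m]$: from a finite cover, take the largest $B$ and a common multiple of the $Q$'s. By Dini's theorem, $w>(1-\varepsilon)v$ on this interval for large $A$. Monotonicity of $w$ then gives
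$$\int_0^{\bar m}\frac{dm}{w(m)}\le\frac{\Lambda(\bar m)+\chi/v(\bar m)}{1-\varepsilon},$$
which is below $\kappa$ for small $\chi$ and $\varepsilon$. □

**Lemma 8.** *For a block started at any marked distribution, $\min\{\mathrm{gain},A\}$ has bounded second moment. Along any sequence of marked distributions with $R(q)\to0$,*
$$\mathbb E\min\{\mathrm{gain},A\}=Q\,w(m)+o(1).$$

**Proof.** The gain is at least minus the total loss of $Q$ moves of rank one, so Lemma 6(a) bounds the second moment. Passing to a subsequence, assume that $m$ converges. By uniform integrability, it suffices to show that the gain converges in law to $Z_{B,Q}(m)$.

By Lemma 6 and (7), at every node of the lookahead tree the marked mass is $m+o(1)$ and $R=o(1)$, in probability. We prove two things by induction on the depth: marked states at equal depth are distinct w.h.p., and the pairs $(x,y)$ converge jointly to the pairs $(X_i,(1-m)Y_i)$ of the random tree.

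Condition on the earlier stages, and suppose that the nodes at the current depth have distinct marked states, forming a set $S$. Reveal the rows indexed by $S$ in all matrices of the next stage. Different nodes use different rows, so their lists of losses are independent and obey Lemma 6(a). Their lists of selected actions are independent and uniformly distributed, and so are all the targets. As $a,c\to\infty$, w.h.p. the selected actions are all distinct and the targets are all distinct.

For a node with background $q$, the expected contribution of the rows in $S$ to an inflow is $\sum_{s\in S}q(s)$. This is $o(1)$ by (8). The remaining contributions come from unrevealed rows of distinct matrices, so they are conditionally independent. By Lemma 6(b), each converges in law to $(1-m)Y$. This completes the induction, and (7) gives the convergence of the gain. □

### 4.3. The guarantee

**Theorem 4.** *Let $k/c\to\kappa\in(0,\infty]$ and $\varepsilon>0$. For suitable constants $B,Q,\kappa_1$, w.h.p. LPU returns a $k$-neighbor with expected utility at least $(1+\mu(\kappa))/2-\varepsilon$. If $\delta^0$ is pure, the changes needed for this guarantee can be computed with $O(ac^2+c^3)$ arithmetic operations, regardless of $n$.*

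**Proof.** Take $\bar m<\mu(\kappa)$ close to $\mu(\kappa)$. Take $B,Q,A$ from Lemma 7, and set $\kappa_1=\int_0^{\bar m}dm/w(m)<\kappa$. LPU resets at most $\kappa_1c+1$ stages, which is at most $k$ for large $c$.

Let $m_i$ be the marked mass after $i$ epochs, and condition on the stages used so far. An increase of $R$, or a change of $m$, along the branch selected by a block is bounded by a sum over the constantly many edges of its tree. By Lemma 6, at the start and end of every block of the next epoch we therefore have
$$\mathbb ER=O(c^{-1/2}\ln^2c),\qquad\mathbb E|m-m_i|=O(\gamma). \tag{11}$$

Let $cJ_i$ be the sum of $\min\{\mathrm{gain},A\}$ over the blocks of this epoch, minus the losses of its first $G$ moves. Then $m_{i+1}-m_i\ge J_i$. By Lemma 8 and (11), uniformly over the past, $J_i$ has conditional mean $\gamma(w(m_i)+o(1))$ and conditional second moment $O(\gamma^2)$.

There are $I=\lfloor\kappa_1/\gamma\rfloor$ epochs, so the centered sum of the $J_i$ has variance $O(\gamma)$. By Doob's inequality, w.h.p.
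$$m_I\ge m_i+\gamma\sum_{r=i}^{I-1}w(m_r)-o(1)\qquad\text{for all }i\le I. \tag{12}$$

Let $\hat m$ be the inverse of $m\mapsto\int_0^mdx/w(x)$. Then $\hat m'=w(\hat m)$, $\hat m(0)=0$ and $\hat m(\kappa_1)=\bar m$. Take the last $i\le I$ with $m_i\ge\hat m(i\gamma)$, which exists because $m_0\ge0$. For $r>i$ we have $w(m_r)\ge w(\hat m(r\gamma))$, as $w$ is nonincreasing. The term $r=i$ is $O(\gamma)$. Comparing (12) with a Riemann sum gives $m_I\ge\bar m-o(1)$.

Consider the last stage. Fix $\eta\in(0,1/2)$. W.h.p. at least $\eta c/2$ states have utility above $1-\eta$. By (9), each action independently has probability bounded away from zero of sending a fraction $1-\eta$ of the marked mass to such a state. As $a\to\infty$ and $\eta$ is arbitrary, the marked mass earns $m_I-o(1)$.

The background's rows are independent of this choice. By Lemma 1(i), its contribution has conditional mean $(1-m_I)b(U)$ and variance at most $\max_sq(s)$. This variance tends to zero in probability by (8) and (11). The expected utility is thus at least $(1+\bar m)/2-o(1)$.

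Each move scans $a$ rows and performs one vector–matrix product, and $O(c)$ moves are examined. Steps 3 and 4 therefore cost $O(ac^2+c^3)$. If $\delta^0$ is pure, replace the distribution in Step 2 by the one obtained by starting in state 1 just $G$ stages earlier. This costs $O(c^2\ln c)$. As in (10), it changes the distribution by $o(1)$ in $\ell_1$ w.h.p., and hence changes every expected utility by $o(1)$. □

Theorems 2 and 4, with (2) for the case $\kappa=0$, prove Theorem 1.

## 5. Consequences for the benchmark

The sampling parameter used in [13] lies exactly at a phase transition.

**Corollary 1.** *Let $a=c\to\infty$ and $n/c\to\infty$, with $\theta$ fixed. The maximum expected utility converges in probability to $1$ if $\theta<1$, to $9/10$ if $\theta=1$, and to $1/2$ if $\theta>1$.*

**Proof.** The case $\theta=1$ is Theorem 1. Adding actions cannot lower the optimum. If $\theta<1$, compare with $\lceil\alpha c^\theta\rceil\le c$ actions and let $\alpha\to\infty$. If $\theta>1$, compare with $\lceil\alpha c^\theta\rceil\ge c$ actions, let $\alpha\to0$, and use (2) for the lower bound. □

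We return to the general regime of Section 2 and consider methods that sample their neighborhoods.

**Corollary 2.** *Suppose that a method starts at $\delta^0$, samples $K$ independent uniform $k$-subsets of the decisions, and changes only decisions in those sets. If*
$$(1-k/n)^K\ln c\to\infty,$$
*then for every $\varepsilon>0$ its output has expected utility below $1/2+\varepsilon$ w.h.p., however it chooses the new actions.*

**Proof.** Take $\kappa_0$ and $C$ from Theorem 3. Count the stages among the last $\lfloor\kappa_0c\rfloor$ that belong to no sampled set. The count has mean $\lfloor\kappa_0c\rfloor(1-k/n)^K$, which grows faster than $c/\ln c$. The indicators are negatively correlated, so the variance is at most the mean. W.h.p. the count exceeds $Cc/\ln c$, and Theorem 3 applies. □

For example, run D$k$PU on the benchmark from the uniform strategy for 1000 iterations, as in [13]. Its value tends to $1/2$ for every sequence of widths $k\le0.99n$, although each iteration solves its subproblem exactly. LPU comes within $\varepsilon$ of $9/10$ by changing only the last $O(c)$ decisions, a vanishing fraction of the total.

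## 6. Conclusion

For long random chain-like LIMIDs of large cardinality, we determined the limiting optimum and the limiting value of the $k$-neighborhood of a fixed initial strategy. In the benchmark of Mauá and Cozman, the optimum exceeds the initial value by 80% in the limit. Any constant gain requires changing almost all of the last $\Omega(c)$ decisions. A bounded number of uniformly sampled neighborhoods, each omitting a constant fraction of the decisions, cannot do this. Lookahead of bounded depth comes arbitrarily close to the optimum.

The results are asymptotic in $c$, and we make no numerical claim for the small cardinalities used in the experiments. They also do not determine the value of SPU run to convergence, since SPU visits every decision. Whether that value exceeds $1/2$ in the limit remains open.
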